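# NONPARAMETRIC INSTRUMENTAL REGRESSION WITH UNEQUALLY REPEATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how repeated measurements of an endogenous regressor should be distributed across sample units in nonparametric instrumental regression. The latent regressor and the instrument take values in the unit interval, the structural function has periodic Sobolev smoothness $\beta$, and the model is mildly ill-posed of degree $s\ge 3/2$. If the number of measurements per unit is bounded, normal errors allow at best a logarithmic rate. We show that if only the average number is bounded and $\beta>1$, a suitable design and a multilevel estimator attain the minimax rate of the model without measurement error. The errors need only be conditionally unbiased, with bounded conditional moments of a sufficiently high fixed order. Their distribution is never estimated. We also find the minimax rate over all sequential designs with $T$ measurements in total. It is $T^{-\beta/(2\beta+2s+1)}$ for $\beta>1$, $(T/\log T)^{-1/(2s+3)}$ for $\beta=1$, and $T^{-\beta/(2s+3)}$ for $\beta<1$. Designs that measure all units equally often are polynomially slower.

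## 1. Introduction

We study the allocation of repeated measurements in the model

$$
\begin{aligned}
Y&=m(X^*)+U, &\quad& E[U|W]=0,\\
X_j&=X^*+\epsilon_j, && j=1,2,\ldots
\end{aligned}\tag{1}
$$

The target is $m$. The regressor $X^*$ is endogenous and is never observed. For each of $n$ independent units we see the response $Y_i$, the instrument $W_i$, and $N_i\ge1$ measurements $X_{i,1},\ldots,X_{i,N_i}$. We call $\mathbf N=(N_1,\ldots,N_n)$ the design.

Suppose $m$ has smoothness $\beta$ and the model is mildly ill-posed of degree $s$. If $X^*$ were observed, the minimax $L_2$ rate would be $n^{-\beta/(2\beta+2s+1)}$ (Hall and Horowitz, 2005, and Chen and Reiss, 2011). We call this the error-free rate.

Adusumilli and Otsu (2018) brought classical measurement error into this problem. Their wavelet deconvolution estimator has the rate $n^{-\beta/(2\beta+2s+2\alpha+1)}$ for ordinary smooth errors of order $\alpha$, and a logarithmic rate for supersmooth errors. When the error density is unknown but symmetric, they estimate it from repeated measurements by the method of Delaigle, Hall and Meister (2008). They take the $N_i$ to be bounded by a constant and treat this restriction as a convenience. Zhu *et al.* (2022) give a kernel method based on two measurements per unit.

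What happens if only the *average* of the $N_i$ is bounded? Consider the design

$$
N_i=\lfloor\sqrt{n/i}\rfloor,\qquad i=1,\ldots,n.\tag{2}
$$

It uses fewer than $1.65n$ measurements, so it is cheaper than measuring every unit twice. Under normal errors, measuring every unit twice gives at best a logarithmic rate. We show that (2) gives the error-free rate for every $\beta\ge2$. No model for the errors is needed. They may be asymmetric, discrete, heteroskedastic in $(X^*,W)$, and correlated with $Y$.

Our results hold for $(X^*,W)\in[0,1]^2$, periodic Sobolev classes, $s\ge3/2$, and errors that are martingale differences with enough bounded conditional moments. In this setting we prove the following.

- The error-free rate is attained if a fraction of order $x^{-\beta}$ of the units is measured at least $x$ times, for each $x$. Under normal errors, a smoothed version of this condition is necessary over the relevant range of $x$.
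- We determine the minimax rate for a budget of $T$ measurements, over all sequential designs. It equals the error-free rate for $T$ units exactly when $\beta>1$.
- Balanced designs cannot do better than $(T\log T)^{-\beta/(2\beta+2s+3)}$.
- The phenomenon has no analogue in exogenous regression without an instrument. There, for $\beta\ge1/2$, no design attains the corresponding error-free rate.

The intuition is as follows. The regressor enters the moment condition only through $E[m(X^*)|W]$. The component of $m$ at frequency $K$ has size at most $K^{-\beta}$, so $nK^{-2\beta}$ units suffice to estimate its contribution with variance $1/n$. Each of these units must be located to within $1/K$, which takes $K^2$ measurements. The total cost, a sum of $nK^{2-2\beta}$ over dyadic $K$, is $O(n)$ when $\beta>1$.

Two ideas come from earlier work. The first is that the error in an estimated operator is weighted by the smoothness of the target (Efromovich and Koltchinskii, 2001, and Hoffmann and Reiss, 2008). The second is the multilevel allocation of effort (Giles, 2008, and Rhee and Glynn, 2015). Unequal replication counts have recently been studied for estimating the distribution of latent means [19, 20]. We know of no earlier treatment of this design problem in instrumental regression.

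Section 2 constructs the estimator. Section 3 takes the design as given, and Section 4 optimizes it under a budget. Section 5 offers closing remarks. All proofs are in Appendix A.

**Notation.** Functions on $[0,1]$ are extended periodically to $\mathbb R$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$. Let $\psi_0=1$, and for $k\ge1$ let $\psi_k(x)=\sqrt2\cos2\pi kx$ and $\psi_{-k}(x)=\sqrt2\sin2\pi kx$. Put $h_k=\langle h,\psi_k\rangle$ and $\|h\|_a^2=\sum_k(1+|k|)^{2a}h_k^2$. The span of $\{\psi_k:|k|\le K\}$ is $\mathcal S_K$, and $\Pi_K$ is the projection onto it. We fix $\beta>0$, $s\ge3/2$, $D\ge1$ and $p=\lceil2\beta\rceil+2$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on these numbers and on the design constant $c_0$ below.

## 2. Estimator

### 2.1. General construction

Let $f$ be the density of $(X^*,W)$ and $f_W$ that of $W$. Define

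$$
(Ah)(w)=\int_0^1h(x)f(x,w)\,dx,\qquad r(w)=E[Y|W=w]f_W(w).
$$

Then (1) implies $Am=r$. Set

$$
J=\lceil n^{1/(2\beta+2s+1)}\rceil,\qquad J'=\lceil2D^2(1+J)\rceil,\qquad \Psi_i=\sum_{|k|\le J'}\psi_k(W_i)\psi_k .
$$

We estimate $r$ by $\hat r=n^{-1}\sum_iY_i\Psi_i$, which uses no measurement of $X^*$. Given an estimator $\hat A:\mathcal S_J\to\mathcal S_{J'}$, we take

$$
\hat m\in\arg\min\{\|\hat Ah-\hat r\|:\ h\in\mathcal S_J,\ \|h\|_\beta\le D\}.\tag{3}
$$

This is a sieve minimum distance estimator as in Blundell, Chen and Kristensen (2007) and Horowitz (2011). What is new is the choice of $\hat A$.

### 2.2. Multilevel estimator

Let $\mathcal F_j=\sigma(X^*,W,\epsilon_1,\ldots,\epsilon_j)$.

**Assumption 1.** *(i) $(X^*,W)$ has a density $f\le D$ on $[0,1]^2$. (ii) For all $j\ge1$, $E[\epsilon_j|\mathcal F_{j-1}]=0$ and $E[\epsilon_j^{4p}|\mathcal F_{j-1}]\le D$.*

The measurements are not confined to $[0,1]$. Since $Y$ is not included in $\mathcal F_j$, its dependence on the errors is unrestricted.

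Fix a level $l\ge0$ and cut the first $p4^l$ measurements of a unit into $p$ consecutive blocks of length $4^l$. Denote the block means by $\bar X_l,Z_{l,1},\ldots,Z_{l,p-1}$. For a trigonometric polynomial $h$, let $\mathcal T_lh$ be the Taylor polynomial of degree $p-1$ of $\Pi_{2^l}h$ at the point $\bar X_l$. Put $\mathcal T_{-1}h=0$ and $Q_lh=\mathcal T_lh-\mathcal T_{l-1}h$.

The random polynomial $Q_lh$ depends only on the first block. The remaining blocks give an unbiased estimate of its value at $X^*$:

$$
\Delta_l(h)=\sum_{k=0}^{p-1}\frac{(Q_lh)^{(k)}(\bar X_l)}{k!}\prod_{j=1}^k(Z_{l,j}-\bar X_l).\tag{4}
$$

The expectations of these terms telescope, and their variances are small when $h$ is smooth. To state this, let

$$
\omega_l(k)=\{(1+|k|)2^{-l}\}^p\,\mathbb I\{|k|\le2^l\}.
$$

**Lemma 1.** *Under Assumption 1, the following hold for all trigonometric polynomials $h$ and all $b\in L_2[0,1]$.*

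*(i) $E[\Delta_l(h)^2b(W)^2]\lesssim\|b\|^2\sum_k\omega_l(k)^2h_k^2$, and $E[\Delta_l(\psi_k)^4]\lesssim\omega_l(k)^4$.*

*(ii) If $h\in\mathcal S_{2^L}$, then $\big|\sum_{l=0}^LE[\Delta_l(h)b(W)]-\langle Ah,b\rangle\big|\lesssim2^{-pL}\|h\|_p\|b\|$.*

It remains to assign units to levels. Label the units so that $N_1\ge\cdots\ge N_n$. For a constant $c_0\in(0,1]$, define

$$
t(x)=c_0\,n\,x^{-\beta}\min\{1,J^2/x\},\qquad I_l=\{i:\ t(p4^{l+1})<i\le t(p4^l)\},\qquad n_l=|I_l|.
$$

Let $L$ be the smallest integer with $2^L\ge J^{1+s/p}$. Writing $\Delta_{i,l}$ for (4) computed from unit $i$, we set

$$
\hat Ah=\sum_{l=0}^L\frac1{n_l}\sum_{i\in I_l}\Delta_{i,l}(h)\Psi_i.\tag{5}
$$

The condition of Theorem 1 below ensures that the units in $I_l$ have enough measurements.

### 2.3. Relation to other methods

Products of independent replicates, as in (4), are a standard way to estimate Taylor series without bias (Blanchet, Chen and Glynn, 2015, and Chopin, Crucinio and Singh, 2024). Holtz, Nazarov and Peres (2011) relate the Hölder smoothness of a function to the tail of the number of coin tosses needed to simulate it. Our condition on the design is similar in spirit. These papers treat one function evaluated at one point. Here the estimate must be accurate uniformly over a Sobolev ball, because it is used inside an ill-posed equation.

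## 3. Asymptotic theory: Case of a given design

**Assumption 2.** *(i) $E[Y^2]\le D$ and $\|m\|_\beta\le D$. (ii) For all $h\in L_2[0,1]$,*

$$
D^{-1}\|h\|_{-s}\le\|Ah\|\le D\|h\|_{-s},\qquad\|Ah\|_s\le D\|h\|.
$$

The first pair of inequalities in (ii) is the usual link condition for a mildly ill-posed model. The last inequality ensures that $\mathcal S_{J'}$ contains enough instruments. Unlike Adusumilli and Otsu (2018), who work on the real line, we take the latent regressor and the instrument to be bounded.

Let $\mathcal P$ be the class of laws satisfying (1) and Assumptions 1 and 2. Let $\mathcal P_G\subset\mathcal P$ be the subclass in which the $\epsilon_j$ are independent $N(0,1)$ variables, independent of $(Y,X^*,W)$. We prove upper bounds over $\mathcal P$ and lower bounds over $\mathcal P_G$. For the lower bounds we assume throughout that $D$ exceeds a constant depending only on $\beta$ and $s$. For a class $\mathcal Q$, write

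$$
R(\mathbf N,\mathcal Q)=\inf_{\tilde m}\sup_{P\in\mathcal Q}\big(E\|\tilde m-m\|^2\big)^{1/2},\qquad M(x)=\#\{i:N_i\ge x\}.
$$

**Theorem 1.** *Suppose that for some $c_0\in(0,1]$ the design satisfies*

$$
M(x)\ge\big\lfloor c_0\,n\,x^{-\beta}\min\{1,J^2/x\}\big\rfloor\quad\text{for all integers }x\ge1.\tag{6}
$$

*Then, for all large $n$, the estimator defined by (3) and (5) satisfies*

$$
\sup_{P\in\mathcal P}\big(E\|\hat m-m\|^2\big)^{1/2}\lesssim n^{-\beta/(2\beta+2s+1)}.
$$

For design (2) we have $M(x)=\lfloor n/x^2\rfloor$. Hence (6) holds for every $\beta\ge2$, and $\sum_iN_i=\sum_xM(x)\le\pi^2n/6$.

More generally, for $\beta>1$ and $a\in(0,1]$, the design $N_i=\lceil a(n/i)^{1/\beta}\rceil$ satisfies (6) with $c_0=a^\beta$. It uses at most $n\{1+a\beta/(\beta-1)\}$ measurements. So any fixed percentage of extra measurements buys the error-free rate, although the constant depends on that percentage.

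The next theorem gives a lower bound for every design. We allow $N_i=\infty$, meaning that $X_i^*$ is observed.

**Theorem 2.** *There is $c>0$, depending only on $s$, with the following property. Let $2\le q\le K\le H$ be integers with $q$ even. If*

$$
\sum_{i=1}^n\min\Big\{1,\Big(\frac{qN_i}{9K^2}\Big)^q\Big\}\le H^{2\beta+2s+1}K^{-2\beta},\tag{7}
$$

*then $R(\mathbf N,\mathcal P_G)\ge cH^{-\beta}$.*

The left side of (7) is a smoothed count of the units with at least about $K^2$ measurements. Part (ii) of the following corollary is therefore a converse to (6), with $x=K^2$.

**Corollary 1.**

*(i) Every design satisfies $R(\mathbf N,\mathcal P_G)\gtrsim n^{-\beta/(2\beta+2s+1)}$.*

*(ii) Suppose a sequence of designs attains the error-free rate over $\mathcal P_G$. Then there is $c'>0$ such that, for all large $n$, the left side of (7) is at least $c'nK^{-2\beta}$ whenever $2\le q\le K\le c'J$ and $q$ is even.*

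*(iii) For $\gamma>0$, the design $N_i=\lceil(n/i)^{1/\gamma}\rceil$ attains the error-free rate, over $\mathcal P$ or over $\mathcal P_G$, if and only if $\gamma\le\beta$.*

*(iv) If $n\ge2$ and $N_i\le N$ for all $i$, then $R(\mathbf N,\mathcal P_G)\gtrsim(N\log n+\log^2n)^{-\beta/2}$.*

By (iv), a bounded design has at best a logarithmic rate. Moreover, any design that attains the error-free rate must measure some unit at least a constant times $J^2/\log n$ times. Heavy re-measurement of some units is thus unavoidable.

## 4. Asymptotic theory: Case of a given budget

Now suppose that $T$ measurements may be taken in total. At each of at most $T$ steps, a *sequential design* does one of two things. It may sample a new unit and record $(Y_i,W_i,X_{i,1})$, or it may take the next measurement of a unit already sampled. The choice may depend on all data seen so far and on independent randomization. Let $R_T(\mathcal Q)$ be the minimax root mean squared risk over $\mathcal Q$, where the infimum is over sequential designs as well as estimators.

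**Theorem 3.** *(i) As $T\to\infty$,*

$$
R_T(\mathcal P)\asymp R_T(\mathcal P_G)\asymp
\begin{cases}
T^{-\beta/(2\beta+2s+1)}, & \beta>1,\\
(T/\log T)^{-1/(2s+3)}, & \beta=1,\\
T^{-\beta/(2s+3)}, & \beta<1.
\end{cases}
$$

*These rates are attained by $\hat m$ with a deterministic design.*

*(ii) Every balanced design $N_1=\cdots=N_n=N$ with $nN\le T$ satisfies*

$$
R(\mathbf N,\mathcal P_G)\gtrsim(T\log T)^{-\beta/(2\beta+2s+3)}.
$$

Thus, for $\beta>1$, $T$ noisy measurements give the same rate as $T$ exact ones. For no value of $\beta$ is the rate improved by sequential choice, or by knowing that the errors are independent standard normal. Balanced designs lose a power of $T$ for every $\beta$.

One may ask whether unequal replication also removes the cost of measurement error in the exogenous problem of Fan and Truong (1993). It does not.

**Theorem 4.** *Let $\beta\ge1/2$. Suppose no instrument is observed, $X^*$ is uniform on $[0,1]$, $|Y|\le1$, and $E[Y|X^*]=m(X^*)$ with $\|m\|_\beta\le1$. Let the errors be independent $N(0,1)$ variables, independent of $(Y,X^*)$. Then every sequential design with $T$ measurements and every estimator have maximal root mean squared risk at least a constant times $T^{-\beta/(2\beta+3)}$.*

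The error-free rate in that problem is $T^{-\beta/(2\beta+1)}$. Without an instrument, a response is informative about fine detail in $m$ only if its own regressor is located precisely. With an instrument, every response contributes to $\hat r$, however poorly its regressor is measured.

## 5. Conclusion

In the mildly ill-posed model studied here, the logarithmic rate under normal errors comes from bounding the number of measurements on every unit. For $\beta>1$ it disappears, together with the need for an error model, when only the average number is bounded.

The method requires that some units can be measured many times, as with repeated assays, ratings or readings. It does not correct an error component that is common to all measurements of a unit. The estimator also uses $\beta$, $s$ and $D$, and we have not addressed adaptation to them.

## Appendix A. Mathematical Appendix

### A.1. Proof of Lemma 1

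For $v\in\mathcal S_K$ with $K\ge1$, put $v^*(x)=\sup_{y\in\mathbb R}|v(y)|/(1+K|y-x|)$. We use the inequality of Peetre (1975),

$$
\|v^*\|\lesssim\|v\|,\tag{8}
$$

whose proof is short. Take a Schwartz function $\kappa$ whose Fourier transform equals one on $[-2\pi,2\pi]$. Then $v(y)=\int_{\mathbb R}v(z)K\kappa(K(y-z))\,dz$. By the Cauchy–Schwarz inequality,

$$
v(y)^2\lesssim\int_{\mathbb R}\frac{Kv(z)^2\,dz}{(1+K|y-z|)^2}\le(1+K|y-x|)^2\int_{\mathbb R}\frac{Kv(z)^2\,dz}{(1+K|x-z|)^2}.
$$

So the last integral bounds $v^*(x)^2$ up to a constant. Integrating over $x\in[0,1]$ and using periodicity gives (8).

*Proof of (i).* Let $K=2^l$ and

$$
\xi=1+K\max\{|\bar X_l-X^*|,\ |\bar X_{l-1}-X^*|,\ |Z_{l,1}-X^*|,\ldots,|Z_{l,p-1}-X^*|\},
$$

where $\bar X_{l-1}$ is omitted if $l=0$. Burkholder's inequality and Assumption 1 (ii) give $E[\xi^{4p}|X^*,W]\lesssim1$.

Put $g=\Pi_{K/2}h$ for $l\ge1$ and $g=0$ for $l=0$, and let $d=\Pi_Kh-g$. For $k<p$,

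$$
(Q_lh)^{(k)}(\bar X_l)=d^{(k)}(\bar X_l)+\big\{g^{(k)}(\bar X_l)-(\mathcal T_{l-1}h)^{(k)}(\bar X_l)\big\}.
$$

The term in braces is a Taylor remainder of order $p-k$ for $g^{(k)}$. Its absolute value is at most $(2\xi/K)^{p-k}\sup_{|y-X^*|\le\xi/K}|g^{(p)}(y)|$. Each factor in the product in (4) is at most $2\xi/K$ in absolute value. Therefore, with $\mathcal V=\{K^{-k}d^{(k)}:0\le k<p\}\cup\{K^{-p}g^{(p)}\}$,

$$
|\Delta_l(h)|\lesssim\xi^p\sum_{v\in\mathcal V}\ \sup_{|y-X^*|\le\xi/K}|v(y)|\lesssim\xi^{p+1}\sum_{v\in\mathcal V}v^*(X^*).\tag{9}
$$

Each $v\in\mathcal V$ lies in $\mathcal S_K$ and satisfies $\|v\|^2\lesssim\sum_k\omega_l(k)^2h_k^2$. For the derivatives of $d$, this holds because $\omega_l(k)\ge2^{-p}$ at every frequency present in $d$.

Now $2p+2\le4p$, and $f\le D$ gives $E[v^*(X^*)^2b(W)^2]\le D\|v^*\|^2\|b\|^2$. The first claim follows from (8) and (9). If $h=\psi_k$, every $v\in\mathcal V$ is bounded by a constant times $\omega_l(k)$. The second claim then follows from the first inequality in (9).

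*Proof of (ii).* We have $E[Z_{l,j}|\mathcal F_{j4^l}]=X^*$. Conditioning successively, starting from the last block, gives

$$
E[\Delta_l(h)|\mathcal F_{4^l}]=\sum_{k<p}\frac{(Q_lh)^{(k)}(\bar X_l)}{k!}(X^*-\bar X_l)^k=(Q_lh)(X^*).
$$

So the difference in (ii) equals $E[(\mathcal T_Lh-h)(X^*)b(W)]$. For $h\in\mathcal S_{2^L}$, Taylor's theorem gives

$$
|(\mathcal T_Lh-h)(X^*)|\lesssim\xi^{p+1}2^{-pL}(h^{(p)})^*(X^*),
$$

with $\xi$ and the maximal function taken at level $L$. The claim follows from the Cauchy–Schwarz inequality, $f\le D$ and (8). ∎

### A.2. Proof of Theorem 1

We first record a bound for random matrices. Here $|\cdot|$ is the Euclidean norm.

**Lemma 2.** *Let $(\mathbf u_i,\mathbf v_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ be finitely many independent pairs. Then*

$$
E\Big\|\sum_i(\mathbf u_i\mathbf v_i'-E\mathbf u_i\mathbf v_i')\Big\|_{\rm op}^2\lesssim(d_1+d_2)\Big\{\sup_{|\mathbf a|=|\mathbf b|=1}\sum_iE(\mathbf a'\mathbf u_i)^2(\mathbf b'\mathbf v_i)^2+\Big(\sum_iE|\mathbf u_i|^4|\mathbf v_i|^4\Big)^{1/2}\Big\}.
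$$

*Proof.* By symmetrization, the left side is at most $4E\|\sum_i\varsigma_i\mathbf u_i\mathbf v_i'\|_{\rm op}^2$, where the $\varsigma_i$ are independent random signs. The operator norm is at most twice the maximum of the bilinear form over two $1/4$-nets of the unit spheres, of sizes at most $9^{d_1}$ and $9^{d_2}$.

Given the pairs, each such form is sub-Gaussian with variance proxy at most $\Gamma=\sup_{\mathbf a,\mathbf b}\sum_i(\mathbf a'\mathbf u_i)^2(\mathbf b'\mathbf v_i)^2$. So the left side is $\lesssim(d_1+d_2)E\Gamma$.

Put $\mathbf z_i=\mathbf u_i\otimes\mathbf v_i$. Then $\Gamma$ is at most the supremum in the statement plus the Frobenius norm of $\sum_i(\mathbf z_i\mathbf z_i'-E\mathbf z_i\mathbf z_i')$. The expectation of that norm is at most $(\sum_iE|\mathbf z_i|^4)^{1/2}$. ∎

*Group sizes.* Write $K_l=2^l$ and recall that $n\asymp J^{2\beta+2s+1}$. By (6), every $i\in I_l$ has $N_i\ge p4^l$. The groups are disjoint, and $t(4x)\le4^{-\beta}t(x)$. Since $p\ge2\beta+2$,

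$$
t(p4^L)\asymp J^{2s+1}(J/K_L)^{2\beta+2}\gtrsim J^{s+1}\to\infty .
$$

Hence, for large $n$ and all $l\le L$,

$$
n_l\asymp nK_l^{-2\beta}\min\{1,J/K_l\}^2.\tag{10}
$$

*Error of $\hat A$.* Let $\mathcal B=\{h\in\mathcal S_J:\|h\|_\beta\le1\}$ and $\eta=\sup_{h\in\mathcal B}\|(\hat A-\Pi_{J'}A)h\|$. We claim that

$$
E\eta^2\lesssim J/n\asymp J^{-2\beta-2s}.\tag{11}
$$

By Lemma 1 (ii) and the choice of $L$,

$$
\sup_{h\in\mathcal B}\|(E\hat A-\Pi_{J'}A)h\|\lesssim K_L^{-p}J^{p-\beta}\le J^{-\beta-s}.
$$

For $\hat A-E\hat A$ we apply Lemma 2. For $i\in I_l$, take

$$
\mathbf u_i=n_l^{-1}\big((1+|k|)^{-\beta}\Delta_{i,l}(\psi_k)\big)_{|k|\le J},\qquad\mathbf v_i=(\psi_k(W_i))_{|k|\le J'}.
$$

Then $d_1+d_2\asymp J$ and $|\mathbf v_i|^2=2J'+1$.

If $|k|\le J$ and $\omega_l(k)\ne0$, then $\max\{1,K_l/J\}\le2K_l/(1+|k|)$. So (10) gives

$$
\sum_l\frac{\omega_l(k)^2}{n_l}\lesssim\frac{(1+|k|)^{2\beta}}n\sum_{l:K_l\ge|k|}\Big(\frac{1+|k|}{K_l}\Big)^{2p-2\beta-2}\lesssim\frac{(1+|k|)^{2\beta}}n .
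$$

By Lemma 1 (i), the supremum in Lemma 2 is therefore $\lesssim1/n$.

Next, Lemma 1 (i) and Minkowski's inequality give

$$
(E|\mathbf u_i|^4)^{1/2}\lesssim n_l^{-2}K_l^{-2p}\min\{K_l,J\}^{2p-2\beta+1}.
$$

Thus

$$
\sum_iE|\mathbf u_i|^4|\mathbf v_i|^4\lesssim\frac{J^2}{n^3}\Big\{\sum_{K_l\le J}K_l^{2\beta+2}+J^{2\beta+2}\sum_{K_l>J}(J/K_l)^{4p-6\beta-6}\Big\}\lesssim\frac{J^{2\beta+4}}{n^3}\lesssim\frac1{n^2}.
$$

The last step uses $s\ge3/2$. This proves (11).

*Error of $\hat m$.* For $h\in\mathcal S_J$, Assumption 2 (ii) and the choice of $J'$ give

$$
\|\Pi_{J'}Ah\|\ge\{D^{-1}(1+J)^{-s}-D(1+J')^{-s}\}\|h\|\gtrsim J^{-s}\|h\|.
$$

Let $m_J=\Pi_Jm$. It is feasible in (3), so $\|\hat A(\hat m-m_J)\|\le2\|\hat Am_J-\hat r\|$. Since $E\hat r=\Pi_{J'}Am$, we obtain

$$
J^{-s}\|\hat m-m_J\|\lesssim2D\eta+2\|\hat Am_J-\hat r\|\lesssim\eta+\|A(m-m_J)\|+\|\hat r-E\hat r\|.
$$

Here $\|A(m-m_J)\|\lesssim J^{-\beta-s}$ and $E\|\hat r-E\hat r\|^2\le(2J'+1)D/n$. Together with (11) and $\|m-m_J\|\lesssim J^{-\beta}$, this gives $E\|\hat m-m\|^2\lesssim J^{-2\beta}$. ∎

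### A.3. Construction for the lower bounds

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12, with Pinsker's inequality). Let $m_\theta=m_0+\mu\sum_{j=1}^H\theta_je_j$, where $\theta\in\{-1,1\}^H$ and the $e_j$ are orthonormal. Suppose the Kullback–Leibler divergence KL between the laws of the data is at most $1/2$ whenever $\theta$ and $\theta'$ are neighbours, that is, differ in one coordinate. Then every estimator satisfies $\max_\theta E\|\tilde m-m_\theta\|^2\ge H\mu^2/4$.

*Functions that are hard to see through noise.* For integers $2\le q\le K$ with $q$ even, let $V_K$ be the multiple of $\sin^q(\pi x)\cos(2\pi Kx)$ for which $u_K=V_K^{(q)}$ has norm one. Both functions contain only frequencies within $q/2$ of $K$, hence in $[K/2,3K/2]$. It follows that

$$
\int_0^1u_K=0,\qquad\|V_K\|\le(\pi K)^{-q},\qquad\|u_K\|_\beta\le(2K)^\beta .
$$

Let $\phi_N$ be the $N(0,1/N)$ density, and define

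$$
\rho_N(y)=\int_0^1\phi_N(y-x)\,dx,\qquad\bar u_{K,N}(y)=\int_0^1u_K(x)\phi_N(y-x)\,dx .
$$

**Lemma 3.** *For all $N\ge1$:*

*(i) $\int_{\mathbb R}\bar u_{K,N}^2/\rho_N\le\min\{1,(qN/9K^2)^q\}$.*

*(ii) If $q=2$, then $\sup_y|\bar u_{K,N}(y)|/\rho_N(y)\lesssim\min\{1,N/K^2\}$.*

*Proof.* The function $V_K$ and its first $q-1$ derivatives vanish at $0$ and $1$. Integrating by parts,

$$
\bar u_{K,N}(y)=\int_0^1V_K(x)\phi_N^{(q)}(y-x)\,dx.\tag{12}
$$

By the Cauchy–Schwarz inequality,

$$
\int\frac{\bar u_{K,N}^2}{\rho_N}\le\|V_K\|^2\int\frac{(\phi_N^{(q)})^2}{\phi_N}=\|V_K\|^2q!N^q\le\Big(\frac{qN}{9K^2}\Big)^q .
$$

The same argument without integration by parts gives the bound $\|u_K\|^2=1$. This proves (i).

For $q=2$, the function $u_K$ has three frequencies, so $|u_K|\le\sqrt6$ and the ratio in (ii) is bounded. Also $|V_K(x)|\lesssim K^{-2}\min\{x,1-x\}^2$. Let $E_y$ denote expectation with respect to the density $\phi_N(y-x)/\rho_N(y)$ on $x\in[0,1]$. By (12), the ratio is

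$$
\lesssim K^{-2}\big\{N+N^2E_y[\min\{x,1-x\}^2(x-y)^2]\big\}.
$$

If $y\in[0,1]$, then $\rho_N(y)\ge1/3$, so $E_y(x-y)^2\le3/N$.

If $y<0$, the density is proportional to $e^{-G(x)}$, where $G(x)=N(x^2/2-xy)$. The function $G$ is increasing and convex with $G(0)=0$. Hence the density of $G(x)$ under $E_y$, divided by the standard exponential density, is nonincreasing. So $G(x)$ is stochastically smaller than a standard exponential variable, and $N^2E_y[x^2(x-y)^2]\le4E_yG^2\le8$.

The case $y>1$ is symmetric. In all cases the ratio is $\lesssim N/K^2$. ∎

*The family of models.* Fix an integer $H\ge2$ and a set $\mathcal K$ of one of two types. Either $\mathcal K=\{K\}$ with $q\le K\le H$, or $q=2$, $H\ge4$ and $\mathcal K=\{4^l:1\le l\le\log_4H\}$. The functions $u_K$, $K\in\mathcal K$, have disjoint frequencies and lie in $\mathcal S_{2H}$. Define

$$
m_0=|\mathcal K|^{-1/2}\sum_{K\in\mathcal K}K^{-\beta}u_K,\qquad v=|\mathcal K|^{-1/2}\sum_{K\in\mathcal K}K^{\beta}u_K .
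$$

Then $\langle v,m_0\rangle=1$, $\|m_0\|\le1$, $\|m_0\|_\beta\le2^\beta$ and $\|v\|\le H^\beta$.

Let $\lambda_0=1$ and $\lambda_k=(1+|k|)^{-s}/8$ for $k\neq0$. Let $f_0(x,w)=\sum_k\lambda_k\psi_k(x)\psi_k(w)$, with operator $A_0$. Since $s\ge3/2$, we have $1/2\le f_0\le3/2$. Moreover,

$$
\|h\|_{-s}/8\le\|A_0h\|\le\|h\|_{-s},\qquad\|A_0h\|_s\le\|h\|.
$$

With $a=3^{-s}/16$ and $\theta\in\{-1,1\}^H$, put

$$
\delta_\theta=aH^{-\beta-1/2}\sum_{j=1}^H\theta_j\psi_{2H+j},\qquad m_\theta=m_0+\delta_\theta,\qquad f_\theta(x,w)=f_0(x,w)-v(x)(A_0\delta_\theta)(w).
$$

We check the assumptions. We have $\|m_\theta\|_\beta\le2^\beta+4^\beta$, $\|A_0\delta_\theta\|\le aH^{-\beta-s}$ and $\|A_0\delta_\theta\|_s\le aH^{-\beta}$. Counting frequencies gives

$$
|f_\theta-f_0|\le\sqrt{5H}\,H^\beta\cdot\sqrt{2H}\,aH^{-\beta-s}\le1/4 .
$$

So $1/4\le f_\theta\le2$. Since $\int v=0$, the function $f_\theta$ is a density under which $W$ is uniform.

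Its operator is $A_\theta h=A_0h-\langle v,h\rangle A_0\delta_\theta$. Using $\|v\|_s\le(3H)^sH^\beta$, we get

$$
\|(A_\theta-A_0)h\|\le\|h\|_{-s}/16,\qquad\|(A_\theta-A_0)h\|_s\le a\|h\|.
$$

Thus Assumption 2 (ii) holds for $D\ge16$.

The key property follows from $\langle v,m_\theta\rangle=1$:

$$
A_\theta m_\theta=A_0m_0\quad\text{for all }\theta .
$$

Let $Y$ equal $(A_0m_0)(W)$ plus a standard normal variable independent of everything else, and let the errors be independent $N(0,1)$ variables. Then $E[Y-m_\theta(X^*)|W]=0$ and $E[Y^2]\le2$. So all these laws belong to $\mathcal P_G$ when $D$ is large.

The law of $(Y,W)$ does not depend on $\theta$, and $X^*$ given $(Y,W)$ has density $f_\theta(\cdot,W)$. For neighbours $\theta$ and $\theta'$,

$$
(f_\theta-f_{\theta'})(x,w)=v(x)\zeta(w),\qquad\sup_w|\zeta(w)|\le aH^{-\beta-s-1/2}.\tag{13}
$$

Whenever ${\rm KL}\le1/2$ for all neighbours, Assouad's lemma bounds the root mean squared risk below by $aH^{-\beta}/2$.

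### A.4. Proofs of Theorem 2 and Corollary 1

Take $\mathcal K=\{K\}$, so that $v=K^\beta u_K$. Given $(Y_i,W_i)$, the mean of the $N_i$ measurements is sufficient for $\theta$, and its density is at least $\rho_{N_i}/4$. The divergence KL is at most the chi-squared divergence. By (13) and Lemma 3 (i), unit $i$ therefore contributes at most

$$
4a^2H^{-2\beta-2s-1}K^{2\beta}\min\{1,(qN_i/9K^2)^q\}.
$$

If $X_i^*$ is observed, the same bound holds with the minimum equal to one, since $\|u_K\|=1$. Under (7) the total is at most $4a^2\le1/2$. This proves Theorem 2 with $c=a/2$.

We turn to the corollary.

(i) Take $q=K=2$ and let $H$ be a sufficiently large constant multiple of $J$.

(ii) Let $H=\lfloor\kappa J\rfloor$, with $\kappa>0$ so small that $cH^{-\beta}$ exceeds the risk for all large $n$. Then (7) fails for all admissible $q$ and $K$. Since $H^{2\beta+2s+1}\asymp n$, the claim follows.

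(iii) If $\gamma\le\beta$, then $M(x)\ge\lfloor nx^{-\beta}\rfloor$ and Theorem 1 applies. If $\gamma>\beta$, fix an even $q>\gamma$. Since $N_i\le2(n/i)^{1/\gamma}$, comparison with an integral bounds the left side of (7) by $C_{q,\gamma}nK^{-2\gamma}$. This violates (ii) at $K=\lfloor c'J\rfloor$.

(iv) Take $q=2\lceil\log n\rceil$ and $K=H=\lceil\max\{q,\sqrt{qN}\}\rceil$. The left side of (7) is at most $n9^{-q}\le1$. ∎

### A.5. Proof of Theorem 3

*Upper bound.* Use the design for which (6) holds with equality and $c_0=1$. Its cost is $\sum_xM(x)$. This is $\lesssim n$ for $\beta>1$, and $\lesssim n\log n$ for $\beta=1$. For $\beta<1$ it is

$$
\lesssim nJ^{2-2\beta}\asymp n^{(2s+3)/(2\beta+2s+1)}.
$$

Take $n$ to be a small constant multiple of $T$, $T/\log T$ and $T^{(2\beta+2s+1)/(2s+3)}$, respectively, and apply Theorem 1.

*Lower bound.* The following lemma handles all sequential designs.

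**Lemma 4.** *Consider two laws with independent $N(0,1)$ errors that are independent of $(O,X^*)$, where $O$ denotes the directly observed variables of a unit. Suppose $O$ has the same distribution under both laws. Suppose $X^*$ given $O$ has densities $g$ and $\tilde g$ on $[0,1]$ with values in $[1/4,2]$. Suppose finally that, for all $N\ge1$, all $y$ and all values of $O$,*

$$
\Big|\int_0^1(g-\tilde g)(x|O)\,\phi_N(y-x)\,dx\Big|\le\tau\sqrt N\,\rho_N(y).\tag{14}
$$

*Then ${\rm KL}\lesssim\tau^2T$ for every sequential design with at most $T$ measurements.*

*Proof.* Revealing more data can only increase KL. So reveal at the start all the $O_i$ and the randomization of the design; their distribution is the same under both laws. Whenever the design requests a measurement that has not yet been revealed, say the $j$th of some unit, reveal that unit's measurements up to the smallest power of two that is at least $j$. The measurements now arrive in at most $T$ batches.

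Given $O$, the likelihood ratio of the first $N$ measurements of a unit, with mean $\bar x$, is

$$
\Lambda_N=\frac{\int g(x|O)\phi_N(\bar x-x)\,dx}{\int\tilde g(x|O)\phi_N(\bar x-x)\,dx}.
$$

It satisfies $\Lambda_N\ge1/8$, and $|\Lambda_N-1|\le4\tau\sqrt N$ by (14).

Units are independent, and the rule that selects the next unit is the same under both laws. Hence a batch that brings a unit to $N$ measurements has conditional likelihood ratio $\Lambda_N/\Lambda_{N/2}$ given the whole past, where $\Lambda_{1/2}=1$. This ratio differs from one by at most $64\tau\sqrt N$. So the conditional chi-squared divergence of the batch, and hence its conditional KL, is $\lesssim\tau^2N$.

If the design requests $N_i$ measurements of unit $i$ in all, the values of $N$ over that unit's batches sum to at most $4N_i$. Since $\sum_iN_i\le T$ on every path, the chain rule for KL completes the proof. ∎

We apply Lemma 4 to the family of Section A.3, with $q=2$ and $O=(Y,W)$. By (13) and Lemma 3 (ii), condition (14) holds with

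$$
\tau\lesssim H^{-\beta-s-1/2}|\mathcal K|^{-1/2}\sup_{N\ge1}N^{-1/2}\sum_{K\in\mathcal K}K^\beta\min\{1,N/K^2\}.
$$

For $\mathcal K=\{K\}$ the supremum is at most $K^{\beta-1}$. There are three cases.

- If $\beta>1$, take $\mathcal K=\{2\}$. Then ${\rm KL}\lesssim TH^{-2\beta-2s-1}$.
- If $\beta<1$, take $\mathcal K=\{H\}$. Then ${\rm KL}\lesssim TH^{-2s-3}$.
- If $\beta=1$, take $\mathcal K=\{4^l:1\le l\le\log_4H\}$. The sum is at most $\sum_{K\le\sqrt N}K+N\sum_{K>\sqrt N}K^{-1}\lesssim\sqrt N$. Thus ${\rm KL}\lesssim TH^{-2s-3}/\log H$.

Let $H$ be a large constant multiple of $T^{1/(2\beta+2s+1)}$, $T^{1/(2s+3)}$ and $(T/\log T)^{1/(2s+3)}$, respectively. Then ${\rm KL}\le1/2$, and the risk is at least $aH^{-\beta}/2$. This proves (i).

*Balanced designs.* Let $H_*=(T\log T)^{1/(2\beta+2s+3)}$. If $n\ge2$ and $N\le H_*^2/\log T$, Corollary 1 (iv) bounds the risk below by a constant times $H_*^{-\beta}$. Otherwise $n=1$ or $n\le T/N\le H_*^{2\beta+2s+1}$, and Corollary 1 (i) gives the same bound. This proves (ii). ∎

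### A.6. Proof of Theorem 4

Take $q=2$. The functions $u_{3(H+j)}$, $j=1,\ldots,H$, have disjoint frequencies and are therefore orthonormal. Let

$$
m_\theta=a'H^{-\beta-1/2}\sum_{j=1}^H\theta_ju_{3(H+j)}.
$$

Since $\beta\ge1/2$, a small constant $a'>0$ ensures $|m_\theta|\le1/2$ and $\|m_\theta\|_\beta\le1$.

Let $Y\in\{-1,1\}$ with $P(Y=1|X^*)=\{1+m_\theta(X^*)\}/2$. Since $\int m_\theta=0$, the variable $Y$ is a fair sign for every $\theta$, and $X^*$ given $Y$ has density $1+Ym_\theta$.

By Lemma 3 (ii), neighbours satisfy (14) with $O=Y$ and $\tau\lesssim H^{-\beta-3/2}$. Lemma 4 gives ${\rm KL}\lesssim TH^{-2\beta-3}$. Let $H$ be a large constant multiple of $T^{1/(2\beta+3)}$ and apply Assouad's lemma. ∎
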